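# Sharp Limits on Learning Constraints from Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states can be certified unsafe from safe, optimal demonstrations. Chou, Berenson and Ozay showed that these states lie within one step length $\Delta x$ of the safe set. We replace this inclusion by an exact criterion and use it to find the true depth of the learnable layer. For a single integrator and a safe set of reach $r$, the depth is below $\Delta x^2/r$, and this is exact for balls. For control-affine systems sampled with period $h$, we prove a dichotomy. On bounded horizons, the worst-case depth in a smooth obstacle is $O(h^2)$ if the Lie brackets of the system lie in the span of its inputs, and $\Theta(h)$ otherwise. For driftless systems of the first kind, we locate the edge of the learnable set up to $O(h^3)$.

## 1 Introduction

An optimal demonstration carries information about states that it never visits, since every cheaper way of performing its task must break a constraint. Chou, Berenson and Ozay [1] turned this observation into a method for recovering an unknown unsafe set $\mathcal A$. Their learnability theorem [1, Theorem 1] concerns the set $\mathcal A_l$ of states that demonstrations can guarantee to be unsafe. If steps have length at most $\Delta x$, and $d(x)$ is the distance from $x$ to the safe set, then

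$$\mathcal A_l\subseteq\{x\in\mathcal A: d(x)\le\Delta x\}.\tag{1}$$

This does not say how much of the shell can actually be learned. When a learner recovers only a small part of it, as in the experiments of [1], we would like to know whether more data could help. Consider a point robot that minimizes control energy, takes steps of length at most $0.5$, and avoids a disc of radius $5$. The bound (1) allows depth $0.5$. We show that the learnable states are exactly those of depth less than $0.05$.

We make four contributions:

- We give a necessary and sufficient condition for learnability, for arbitrary dynamics and costs (Theorem 1).
- For the single integrator, we improve $\Delta x$ to the sharp bound $\Delta x^2/r$. The bound holds for all horizons and all suboptimality levels, and has a version for grid cells (Theorem 2).
- We identify exactly those smooth control-affine systems with independent inputs for which the order of (1) can be improved (Theorem 3).
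- For driftless holonomic systems, we prove inner and outer bounds on $\mathcal A_l$ with the same leading constant (Theorem 4).

## 2 Related Work

**Learnability of constraints** was first analyzed in [1]. The proof of (1) observes that a state is certified only if the other states of some unsafe trajectory are known to be safe, and our Theorem 1 builds on that idea. The same paper notes that straight edges are uninformative under a path-length cost, and asks how the cost affects what can be learned. The extensions [2, 3] treat parametric constraints; [3, Theorem C.1] bounds the learnable set by what the $\Delta x$ shell implies under the parameterization. Learnability from locally optimal and multi-agent demonstrations is studied in [4, 5], and recovery with learned dynamics in [6]. To our knowledge, no earlier work gives a discrete-time depth of smaller order than $\Delta x$, or a matching inner bound.

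**Inverse constrained reinforcement learning** selects one constraint that explains the data [7]. Qadri et al. [8] show that an entropy-regularized version returns a backward reachable tube. Their result describes the output of an estimator, whereas we study the states that are unsafe under every consistent explanation.

Our **geometric tools** are classical. They are sets of positive reach [9], reflection arguments of the kind used in polarization [10], Frobenius' theorem and the interpretation of brackets as areas [11], and the Borsuk–Ulam theorem [12].

## 3 Preliminaries and Problem Statement

### 3.1 Forward optimal control problem

A trajectory obeys known dynamics $x_t=f(x_{t-1},u_t)$, with $u_t\in\mathcal U$ and $t=1,\dots,T$. Its *waypoints* are $\phi(x_0),\dots,\phi(x_T)\in\mathbb R^n$. The map $\phi$ is the identity except in Proposition 1.

The unknown unsafe set $\mathcal A\subset\mathbb R^n$ is open, and the safe set is $\mathcal S=\mathcal A^c$. The *depth* of $x$ is $d(x)=\operatorname{dist}(x,\mathcal S)$. We write $g$ for the signed distance to $\partial\mathcal A$, so that $g=-d$ on $\mathcal A$. As in the discrete-time setting of [1], only waypoints must be safe.

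**Problem 1 (Forward problem).** A task $\Pi$ specifies a start, a goal, the allowed horizons, and a known cost $c_\Pi\ge0$. For $W\subseteq\mathbb R^n$, find
$$J_W(\Pi)=\inf\{c_\Pi(\xi):\ \xi\text{ performs }\Pi\text{ with all waypoints in }W\}.$$

Given $\delta\ge0$, a *demonstration* is a safe trajectory $\xi$ performing a task $\Pi$ with $c_\Pi(\xi)\le(1+\delta)J_{\mathcal S}(\Pi)$. Start and goal are arbitrary. We allow zero-step tasks, so that every safe waypoint can be demonstrated.

A cost is *monotone* if, for each horizon, it is a nondecreasing function of $(|u_1|,\dots,|u_T|)$. Examples are length $\sum|u_t|$, time $T$, and *energy* $\sum|u_t|^2$.

### 3.2 Inverse constraint learning problem

**Problem 2 (Inverse problem).** Given a set of demonstrations, find a *consistent* set $W$: one that contains all their waypoints and satisfies $c_\Pi(\xi)\le(1+\delta)J_W(\Pi)$ for each demonstrated pair $(\Pi,\xi)$.

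This is the feasibility problem of [1], without a grid and with all lower-cost trajectories supplied. The true set $\mathcal S$ is always consistent.

**Definition 1 (Learnability).** A set $Z\subseteq\mathcal A$ is *learnable* if, for some set of demonstrations, no consistent $W$ contains $Z$. We let $\mathcal A_l$ be the set of $x$ for which $\{x\}$ is learnable.

## 4 Method

We decide learnability by asking whether making $Z$ safe would improve some task.

**Theorem 1 (Exact criterion).** *A set $Z\subseteq\mathcal A$ is learnable if and only if some task $\Pi$ has a demonstration $\xi$ with*
$$(1+\delta)J_{\mathcal S\cup Z}(\Pi)<c_\Pi(\xi).\tag{2}$$
*In that case finitely many demonstrations suffice. Otherwise $\mathcal S\cup Z$ is consistent with all demonstrations.*

For $Z=\{x\}$, a trajectory witnessing (2) must step from $\mathcal S$ to $x$, which gives (1). The last sentence of the theorem also covers grids aligned with $\mathcal A$. If $Z$ is a cell that is not learnable, then $\mathcal S\cup Z$ is a consistent union of cells, so the method of [1] never certifies $Z$.

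We use the criterion in two ways.

- **Replacement.** Suppose every trajectory in $\mathcal S\cup Z$ with safe endpoints can be replaced by a safe one with the same endpoints and horizon, at no greater cost. Then $Z$ is not learnable for any $\delta$.
- **Shortcut.** Suppose a task has a safe optimum, and a trajectory in $\mathcal S\cup\{x\}$ is strictly cheaper. Then $x\in\mathcal A_l$ for $\delta=0$.

## 5 Analysis

All proofs are in Appendix A.

### 5.1 Learnability and curvature

The set $\mathcal S$ has *reach* at least $r$ if every point at distance less than $r$ from it has a unique nearest point in it. This excludes thin walls and convex corners of $\mathcal A$. We use the following consequence [9, Theorem 4.8(7)]. If $0<d(x)<r$, $y$ is the nearest safe point to $x$, and $\hat n=(y-x)/d(x)$, then the open ball

$$B(y-r\hat n,r)\ \text{ is contained in }\ \mathcal A.\tag{3}$$

**Theorem 2 (Learnability, single integrator).** *Let $x_t=x_{t-1}+u_t$ with $|u_t|\le\Delta x$, and let all costs be monotone. The horizons and $\delta$ are arbitrary.*

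*(a) Let $x\in\mathcal A$ have depth $d<r$ and a nearest safe point $y$ satisfying (3). Let $\varepsilon\ge0$, and suppose that the closed ball $\bar B(y+\varepsilon\hat n,\varepsilon)$ is safe. If*
$$d\ge\varepsilon+(\Delta x+\varepsilon)^2/r,$$
*then no subset of $\bar B(x,\varepsilon)$ is learnable.*

*(b) If $\mathcal S$ has reach at least $r>\Delta x$, then*
$$\mathcal A_l\subseteq\{x\in\mathcal A:d(x)<\Delta x^2/r\}.$$

*(c) Equality holds in (b) when $\mathcal A$ is a ball of radius $r$, $n\ge2$, $\delta=0$, and two-step energy tasks are available.*

### 5.2 Learnability and dynamics

We now consider systems
$$\dot x=F_u(x)=X_0(x)+\sum_{i=1}^m u^iX_i(x)=X_0(x)+B(x)u,\qquad \mathcal U=\{|u|\le1\},\tag{4}$$
with the control held constant over periods of length $h$. One step is the flow $x_t=e^{hF_{u_t}}x_{t-1}$. We assume that the fields are smooth, that the flows are complete, and that $X_1,\dots,X_m$ are pointwise independent, with span $\mathcal D(x)$. On compact sets, $\Delta x$ has order $h$.

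**Definition 2 (Involutivity).** System (4) is *involutive* if $[X_i,X_j](x)\in\mathcal D(x)$ for all $x$ and all $0\le i,j\le m$.

The drift $X_0$ is included in this condition. Every system with $m=n$ is involutive, and the unicycle is not. A linear system $\dot x=Ax+Bu$ is involutive exactly when $A$ preserves the range of $B$.

**Definition 3 (Worst-case depth).** Fix a compact set $K$ and a number $L\ge3$.

- An obstacle $\mathcal A\subseteq K$ is *regular* if $g$ is $C^2$ with $\|\nabla^2g\|\le L$ on $\{|g|<1/L\}$.
- A cost $\sum_t\ell(x_{t-1},u_t)$ is *regular* if $\ell\ge0$ is $C^2$, its gradient and Hessian have norm at most $L$, and $\nabla_u^2\ell\succeq I$.

Let $d_T(h)$ be the supremum of the depths of learnable states, over regular obstacles and tasks with regular costs and at most $T$ steps.

**Theorem 3 (Learnability dichotomy).** *The following hold for all sufficiently small $h$.*

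*(a) If (4) is involutive, then $d_T(h)\le Ch^2$ for every $\delta\ge0$. Here $C$ depends only on the system, $K$, $L$ and $T$. If $F_u(x)\ne0$ on $K\times\mathcal U$, the statement is uniform in $T$.*

*(b) If (4) is not involutive, there is a point $p$ such that, for $K\supseteq B(p,3)$, $T\ge n+1$ and $\delta=0$,*
$$ch\le d_T(h)\le Ch$$
*with $c,C>0$ independent of $h$. The lower bound is attained with a unit ball as the obstacle and a stage cost arbitrarily $C^2$-close to $|u|^2$.*

Double integrators and Dubins cars fall under (b). Constraints on their position alone still obey a second-order bound.

**Proposition 1 (Position constraints).** *Suppose the waypoints $q_t=\phi(x_t)$ always satisfy $|q_{t+1}-q_t|\le\Delta x$ and $|q_{t+1}-2q_t+q_{t-1}|\le\alpha$. If $\mathcal S$ has reach at least $r>\Delta x$, then for all costs, horizons and $\delta$, every learnable point has depth at most $\Delta x^2/r+\alpha$.*

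An acceleration bound $|\ddot q|\le a_{\max}$ gives $\alpha=a_{\max}h^2$.

### 5.3 The leading constant

Let (4) be involutive with $X_0=0$. For $w\in\mathbb R^m$ write $X_w=\sum_iw^iX_i$. Define the bilinear map $b_x$ by $[X_v,X_w](x)=B(x)b_x(v,w)$. Near a smooth part of $\partial\mathcal A$, put
$$N(x)=(X_1g,\dots,X_mg)(x),\qquad Q_x(v)=X_vX_vg(x)-\langle v,b_x(N(x),v)\rangle,$$
$$\Gamma(x)=\max\{Q_x(v):|v|\le1,\ v\perp N(x)\}\ \ge0.$$
For the single integrator, $\Gamma$ on $\partial\mathcal A$ is the positive part of the largest principal curvature.

**Theorem 4 (Learnability, sharp constant).** *Let $\partial\mathcal A$ be smooth near $p\in\partial\mathcal A$, with $g$ smooth there and $N(p)\ne0$. There are a neighborhood $V$ of $p$ and a constant $C$ such that, for small $h$ and all $x\in\mathcal A\cap V$:*

*(a) If $d(x)\ge\Gamma(x)h^2+Ch^3$, then $x$ is not learnable from monotone costs, for any horizons and any $\delta$.*

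*(b) If $d(x)\le\Gamma(x)h^2-Ch^3$ and $\delta=0$, then $x$ is learnable from a single two-step energy demonstration.*

**Corollary 1 (Learnable volume).** *Let $X_0=0$, $m=n$ and $\delta=0$, and let $\mathcal A$ be a bounded smooth domain. For energy tasks, the inner and outer volumes of $\mathcal A_l$ are both*
$$h^2\int_{\partial\mathcal A}\Gamma+O(h^3).$$
*For the planar single integrator and convex $\mathcal A$, this is $2\pi\Delta x^2+O(\Delta x^3)$. The leading term does not depend on the size or shape of the obstacle.*

## 6 Examples

**Flat faces.** Consider the single integrator with monotone costs. Suppose $d(x)\le\Delta x$ and $\mathcal A$ agrees with an open half-space inside $\bar B(x,\Delta x)$. The projection of $x$ onto the face is closer than $x$ to every safe point of that ball, so replacement shows that $x\notin\mathcal A_l$. This agrees with the unrecovered straight edges reported in [1].

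**A first-order layer.** Take $\dot q=v$, $\dot v=u$ and $\mathcal A=\{v<0\}$. Consider the three-step energy task from $(0,0)$ to $(h^2/2,h)$. The endpoints force $v_1+v_2=0$, so the only safe controls are $(0,0,1)$, with cost $1$. The controls $(-\frac16,\frac13,\frac56)$ cost $\frac56$ and have exactly one unsafe waypoint. That waypoint has depth $h/6$ and is learnable for every $\delta<1/5$.

**Waiting inside the obstacle.** Take $\dot x=u$, the unit ball $\mathcal A$, and $\ell=|u|^2+\psi(x)$ with $\psi(x)=|x|^2/(1+|x|^2)$. Let $0<d(x)\le h<1$, and consider the $T$-step task from $x/|x|$ to itself. The safe optimum is $T/2$. Stepping to $x$, waiting, and returning costs at most $\frac52+(T-1)\psi(x)$, which is smaller for large $T$. With unbounded horizons the whole shell is therefore learnable. Thus monotonicity in Theorem 2 and the horizon dependence in Theorem 3(a) cannot simply be dropped.

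## 7 Conclusion

For regular obstacles and costs on bounded horizons, the shell (1) has the right worst-case order exactly when the system is not involutive. For involutive systems the learnable layer has second-order depth, and in the driftless case its thickness is an explicit curvature term.

Like (1), our results concern learners without a parametric model of the obstacle; such a model can allow further extrapolation [3]. Our general lower bounds assume optimal demonstrations. In Theorem 3(b), the position of the ball and the small cost perturbation may depend on $h$.

## References

1. G. Chou, D. Berenson, N. Ozay. Learning constraints from demonstrations. WAFR, 2018. arXiv:1812.07084.
2. G. Chou, D. Berenson, N. Ozay. Learning constraints from demonstrations with grid and parametric representations. *Int. J. Robotics Research*, 2021.
3. G. Chou, N. Ozay, D. Berenson. Learning parametric constraints in high dimensions from demonstrations. CoRL, 2019. arXiv:1910.03477.
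4. G. Chou, N. Ozay, D. Berenson. Learning constraints from locally-optimal demonstrations under cost function uncertainty. arXiv:2001.09336.
5. Z. Zhang, C.-Y. Chiu, G. Chou. Constraint learning in multi-agent dynamic games from demonstrations of local Nash interactions. arXiv:2508.19945.
6. Z. Zhang, C.-Y. Chiu, G. Chou. Learning unknown constraints without unsafe data via optimality and counterfactual regularization. arXiv:2610.09350.
7. D. Scobee, S. Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. arXiv:1909.05477.
8. M. Qadri, G. Swamy, J. Francis, M. Kaess, A. Bajcsy. Your learned constraint is secretly a backward reachable tube. arXiv:2501.15618.
9. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
10. F. Brock, A. Solynin. An approach to symmetrization via polarization. *Trans. Amer. Math. Soc.* 352, 2000.
11. R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.
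12. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## A Analysis

The upper bounds in Theorems 2–4 use replacement, and the lower bounds construct shortcuts. In each shortcut the horizon is fixed, $\mathcal U$ is compact and $\mathcal S$ is closed. A safe optimum therefore exists as soon as one safe trajectory does.

### A.1 Exact criterion

*Proof of Theorem 1.* If (2) never holds, then $\mathcal S\cup Z$ is consistent with every demonstration, so $Z$ is not learnable.

Conversely, suppose (2) holds. Choose a trajectory $\eta$ for $\Pi$ in $\mathcal S\cup Z$ with $(1+\delta)c_\Pi(\eta)<c_\Pi(\xi)$. Take as data $\xi$ and one demonstration through each safe waypoint of $\eta$. A consistent $W\supseteq Z$ would contain all waypoints of $\eta$. Then $(1+\delta)J_W(\Pi)<c_\Pi(\xi)$, contradicting consistency. ∎

### A.2 Learnability and curvature

*Proof of Theorem 2.* (a) Let $Z\subseteq\bar B(x,\varepsilon)$, and let $a$ be a safe point within $\Delta x$ of a point of $Z$. The ball in (3) has center $x-(r-d)\hat n$ and does not contain $a$. Hence
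$$r^2\le|a-x|^2+2(r-d)\langle a-x,\hat n\rangle+(r-d)^2.$$
Since $|a-x|^2\le(\Delta x+\varepsilon)^2\le r(d-\varepsilon)$, we obtain
$$2(r-d)\langle a-x,\hat n\rangle\ge d(r-d)+r\varepsilon\ge(r-d)(d+\varepsilon).$$
As $d\ge\varepsilon$, the hyperplane $\{z:\langle z-x,\hat n\rangle=(d+\varepsilon)/2\}$ weakly separates $Z$ from every such $a$.

Let $R$ be the reflection in this hyperplane. Then $|a-Rz|\le|a-z|$ for $z\in Z$. Also $R$ preserves distances within $Z$, and $RZ\subseteq\bar B(y+\varepsilon\hat n,\varepsilon)\subseteq\mathcal S$. Given a trajectory in $\mathcal S\cup Z$, reflect its waypoints that lie in $Z$. The result is safe and no step is longer, so replacement applies.

(b) Depths above $\Delta x$ are excluded by (1). For the others, apply (a) with $\varepsilon=0$.

(c) Let $0<d=d(x)<\Delta x^2/r$, and let $y$ be the nearest boundary point. On a great circle through $y$, take the two points $a,b$ at distance $\Delta x$ from $y$. Their midpoint $o$ lies on the radius through $y$, at depth $\Delta x^2/(2r)$.

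The trajectory $(a,z,b)$ has energy $\frac12|a-b|^2+2|z-o|^2$. The nearest safe point to $o$ is $y$, so $(a,y,b)$ is a safe optimum. Now
$$|x-o|=\Big|d-\frac{\Delta x^2}{2r}\Big|<\frac{\Delta x^2}{2r}=|y-o|.$$
Since $a-b$ is perpendicular to this radius, both steps of $(a,x,b)$ are shorter than $\Delta x$. This trajectory is a shortcut. ∎

*Proof of Proposition 1.* Let $x$ be learnable, with depth $d\le\Delta x<r$. By Theorem 1, some trajectory in $\mathcal S\cup\{x\}$ with safe endpoints visits $x$. Let $a\in\mathcal S$ and $b$ be the waypoints before and after the first visit.

If $b=x$, then $d\le|a-x|\le\alpha$. Otherwise both $a$ and $b$ lie outside the ball (3). Adding their squared distances from its center gives
$$2r^2\le2(r-d)^2+2\alpha(r-d)+2\Delta x^2.$$
Thus $rd\le d(2r-d)\le\alpha r+\Delta x^2$. ∎

### A.3 Involutive systems

*Proof of Theorem 3(a).* Let $x\in\mathcal A$ have depth $d\ge Mh^2$, where $M$ is a large constant. Implied constants depend only on the system, $K$, $L$ and $T$.

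In a trajectory in $\mathcal S\cup\{x\}$ with safe endpoints, consider a maximal run of visits to $x$:
$$y_0\in\mathcal S,\qquad y_1=\dots=y_{k-1}=x,\qquad y_k\in\mathcal S,\qquad 2\le k\le T.$$
It suffices to replace each such run, keeping $y_0$, $y_k$ and $k$. All points below lie within $O(h)$ of $x$, and $d=O(h)$, so the Hessian bound on $g$ applies.

Let $u_1,\dots,u_k$ be the controls of the run, let $\bar u$ be their mean, and put $\sigma^2=\sum_t|u_t-\bar u|^2$. Define
$$v_t=\bar u-(u_t-\bar u)/k,$$
and let $y'_t$ be the states obtained from $y_0$ with these controls.

**Step 1: the new intermediate states are safe.** Put
$$\chi_t=(1-t/k)g(y_0)+(t/k)g(y_k)\ge0,\qquad \alpha_t=h\sum_{s\le t}\langle\nabla g(x),B(x)(u_s-\bar u)\rangle.$$
Taylor expansion gives
$$g(y_t)=\chi_t+\alpha_t+O(h^2),\qquad g(y_t')=\chi_t-\alpha_t/k+O(h^2).$$
For $0<t<k$ we have $g(y_t)=-d$, so $-\alpha_t\ge d-O(h^2)$. Hence $g(y'_t)>0$ for large $M$. Since $|\alpha_t|=O(h\sigma)$, we also get
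$$\sigma\ge cMh.\tag{5}$$

**Step 2: the new controls gain slack and cost.** Each $v_t$ is a convex combination $\sum_sw_{ts}u_s$, with $w_{tt}=1/k^2$ and $w_{ts}=(k+1)/k^2$ for $s\neq t$. The matrix $(w_{ts})$ is doubly stochastic. Whenever $\varphi(u)-\frac12|u|^2$ is convex,
$$\varphi(v_t)\le\sum_sw_{ts}\varphi(u_s)-\frac12\sum_sw_{ts}|u_s-v_t|^2\le\sum_sw_{ts}\varphi(u_s)-\frac{\sigma^2}{2k^2}.$$
Taking $\varphi=\frac12|u|^2$ and $\varphi=\ell(x,\cdot)$ gives
$$|v_t|\le1-\frac{\sigma^2}{2k^2},\qquad\sum_t\ell(x,v_t)\le\sum_t\ell(x,u_t)-\frac{\sigma^2}{2k}.\tag{6}$$

**Step 3: the endpoint can be restored.** As a function of the controls, the endpoint equals $y_0+h\sum_tF_{u_t}(y_0)$ plus a term that is $O(h^2)$ in $C^1$. Since $\sum v_t=\sum u_t$, it follows that $|y_k'-y_k|=O(h^2\sigma)$.

By Frobenius' theorem there are local coordinates $(x^{(1)},x^{(2)})\in\mathbb R^m\times\mathbb R^{n-m}$ in which $\mathcal D$ is spanned by the $x^{(1)}$ directions. Finitely many such charts cover $K$. Because $[X_0,\mathcal D]\subseteq\mathcal D$, the $x^{(2)}$ component of $X_0$ depends only on $x^{(2)}$. Thus $x^{(2)}$ evolves independently of the controls, and this component of the endpoint always agrees with that of $y_k$.

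The $x^{(1)}$ displacement in the last step, divided by $h$, is a function of the last control. It is $O(h)$-close in $C^1$ to an affine bijection with uniformly bounded inverse. By the inverse function theorem, changing $v_k$ by $O(h\sigma)$ makes the endpoint exactly $y_k$. By (5) and (6), the changed control lies in $\mathcal U$ for large $M$.

**Step 4: the cost decreases.** We have $|y_t'-y_t|=O(h\sigma)$, $|y_t-x|=O(h)$ and $|v_t-u_t|=O(\sigma)$. The derivative bounds on $\ell$ give
$$\ell(y'_{t-1},v_t)-\ell(y_{t-1},u_t)=\ell(x,v_t)-\ell(x,u_t)+O(h\sigma).$$
The correction in Step 3 costs another $O(h\sigma)$. By (6), the total change is at most $-\sigma^2/(2k)+O(h\sigma)$. This is negative for large $M$, by (5). Replacement shows that $x\notin\mathcal A_l$.

Finally, suppose $F_u(x)\neq0$ on $K\times\mathcal U$. For small $h$, no step leads from $x$ to itself. Then $k=2$ in every run, and no constant depends on $T$. ∎

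### A.4 Non-involutive systems

*Proof of Theorem 3(b).* The upper bound follows as in (1). For the lower bound it suffices to take $T=n+1$. We find an optimal trajectory and a different trajectory with the same endpoints. We then place a ball so that it contains one waypoint of the first and no other waypoint of either.

**Step 1: an area form.** Let $G$ be the nonempty open set on which some bracket leaves $\mathcal D$. If possible, choose $p\in G$ with $X_0(p)\notin\mathcal D(p)$. Otherwise choose any $p\in G$. Choose $\lambda\perp\mathcal D(p)$ that is not orthogonal to all the brackets at $p$, and set
$$\omega(u,v)=\langle\lambda,[F_u,F_v](p)\rangle.$$
This function is antisymmetric, affine in each argument, and not identically zero. Hence $\omega(u,v)=\langle u-v,j(v)\rangle$ for a nonzero affine map $j$.

For every $v$ there is a vector $\zeta(v)\in\mathbb R^n$ with
$$\langle\zeta(v),F_u(p)\rangle=\omega(v,u)\quad\text{for all }u.\tag{7}$$
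If $X_0(p)\notin\mathcal D(p)$, this holds because $X_0(p),\dots,X_m(p)$ are independent. In the other case, $X_0=B\theta$ on $G$ for a smooth function $\theta$. The terms of $[F_v,F_u]$ that differentiate $\theta$ lie in $\mathcal D$, so $\omega(v,u)$ is linear in $u+\theta(p)$. Since $F_u(p)=B(p)(u+\theta(p))$ and $B(p)$ is injective, (7) again has a solution.

For a control sequence $\mathbf u\in\mathcal U^T$, let $x_t(\mathbf u)$ be its states starting from $p$, and put $H(\mathbf u)=\sum_{s<t}\omega(u_s,u_t)$. With $Y=\sum_tF_{u_t}$ and the convention $[X,X']=DX'\,X-DX\,X'$, Taylor expansion gives
$$x_T(\mathbf u)=p+hY(p)+\frac{h^2}2\Big(DY\,Y+\sum_{s<t}[F_{u_s},F_{u_t}]\Big)(p)+O(h^3).$$
Suppose $x_T(\mathbf u)=x_T(\mathbf u')$. The first-order terms show that the two control sums differ by $O(h)$, and hence so do the two terms $DY\,Y$. Pairing the difference with $\lambda$ cancels the first-order terms exactly. Therefore equal endpoints imply
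$$\sum_tu_t-\sum_tu'_t=O(h),\qquad H(\mathbf u)-H(\mathbf u')=O(h).\tag{8}$$

**Step 2: a model trajectory with exposed waypoints.** Choose $e$ in the interior of $\mathcal U$ with $j(e)\ne0$. For small $\mu>0$, the quadratic polynomial
$$\Lambda(\mathbf u)=\sum_t|u_t-e|^2-\mu H(\mathbf u)$$
is strongly convex. We have
$$\nabla_{u_t}H=\sum_{s>t}j(u_s)-\sum_{s<t}j(u_s),\tag{9}$$
so its minimizer $\mathbf u^*$ satisfies
$$u_t^*=e+\tfrac\mu2(T+1-2t)j(e)+O(\mu^2).$$

For $0<t<T$ put $\bar u_t=(u_t^*+u^*_{t+1})/2$ and $\zeta_t=\zeta(\bar u_t)$. For $0\le s\le T$ put $P_s=\sum_{i\le s}F_{u_i^*}(p)$. By (7),
$$\langle\zeta_t,P_s-P_{s-1}\rangle=\omega(\bar u_t,u^*_s)=\mu\big(s-t-\tfrac12\big)|j(e)|^2+O(\mu^2).$$
Fix $\mu$ so small that these increments are negative for $s\le t$ and positive for $s>t$, and that the $u_t^*$ are distinct interior points of $\mathcal U$. By continuity there is $\tau>0$ such that
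$$\langle\zeta,P_s-P_t\rangle\ge\tau\qquad\text{whenever }0<t<T,\ \ s\ne t,\ \ |\zeta-\zeta_t|\le\tau.\tag{10}$$

From now on $\varepsilon$ is a sufficiently small constant and $h\le\varepsilon^2$. Implied constants do not depend on $\varepsilon$ or $h$.

**Step 3: two trajectories for one task.** The Borsuk–Ulam theorem says that a continuous map from a sphere of dimension at least $n$ to $\mathbb R^n$ identifies two antipodal points. Since $mT>n$, there is $\mathbf w$ with $|\mathbf w|=\varepsilon$ and
$$x_T(\mathbf u^*+\mathbf w)=x_T(\mathbf u^*-\mathbf w).$$
Consider the $T$-step task from $p$ to this point.

Let $\mathbf u^\circ$ be any energy minimizer for this task when there is no obstacle. The function $\Lambda$ differs from the energy by an affine function of $\sum u_t$ and $H$. So (8) gives
$$\Lambda(\mathbf u^\circ)\le\Lambda(\mathbf u^*+\mathbf w)+O(h)\le\Lambda(\mathbf u^*)+O(\varepsilon^2).$$
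By strong convexity, every energy minimizer is within $O(\varepsilon)$ of $\mathbf u^*$.

Fix one minimizer $\mathbf u^\circ$. To break ties, use the stage cost
$$\ell(u)=|u|^2+\vartheta\prod_s|u-u_s^\circ|^2,$$
which is regular for all small $\vartheta>0$. A minimizer of this cost must minimize the energy and have all its entries among the $u_s^\circ$. The entries of $\mathbf u^*$ are distinct and $\varepsilon$ is small, so it must equal $\mathbf u^\circ$.

At least one of $\mathbf u^*\pm\mathbf w$ is at distance $\varepsilon$ or more from $\mathbf u^\circ$. Call it $\mathbf u'$.

**Step 4: a separating direction.** Put $z_t=\sum_{s\le t}(u'_s-u_s^\circ)$ and $Z_t=B(p)z_t$. All these vectors are $O(\varepsilon)$, and $z_T=O(h)$ by (8). As $|\mathbf u'-\mathbf u^\circ|\ge\varepsilon$, we have $\max_{0<t<T}|Z_t|\ge c\varepsilon$.

By (9), $\nabla_{u_t}H-\nabla_{u_{t+1}}H=2j(\bar u_t)$ at $\mathbf u^*$. By (7), $\langle\zeta_t,Z_t\rangle=-\langle j(\bar u_t),z_t\rangle$. Expanding $H$ at $\mathbf u^*$ and summing by parts therefore gives
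$$H(\mathbf u')-H(\mathbf u^\circ)=-2\sum_{0<t<T}\langle\zeta_t,Z_t\rangle+O(\varepsilon^2).$$
The left side is $O(h)$ by (8). Hence
$$\sum_{0<t<T}\big(\langle\zeta_t,Z_t\rangle+\tau|Z_t|\big)\ge c\tau\varepsilon-O(\varepsilon^2).$$
So some summand $\kappa$ is at least $c'\varepsilon$, where $c'>0$. Fix its index $t$ and put $\zeta=\zeta_t+\tau Z_t/|Z_t|$. Then $\langle\zeta,Z_t\rangle=\kappa=O(\varepsilon)$.

**Step 5: the obstacle.** Let $x=x_t(\mathbf u^\circ)$. For small $\varepsilon$,
$$\langle\zeta,x_t(\mathbf u')-x\rangle=h\kappa+O(h^2)\ge h\kappa/2.$$
For $s\ne t$ and $\mathbf u\in\{\mathbf u^\circ,\mathbf u'\}$, (10) gives
$$\langle\zeta,x_s(\mathbf u)-x\rangle\ge h(\tau-O(\varepsilon))\ge h\kappa/2.$$

Let $\mathcal A$ be the open unit ball inside the half-space $\{z:\langle\zeta,z-x\rangle<h\kappa/2\}$ that touches the bounding hyperplane at the point nearest $x$. For small $h$ it lies in $B(p,3)$, and it is regular. It contains $x$ at depth $h\kappa/(2|\zeta|)\ge c''\varepsilon h$.

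The trajectory of $\mathbf u'$ is safe, so a safe optimum exists. The unique unconstrained optimum $\mathbf u^\circ$ has $x$ as its only unsafe waypoint, so it is a shortcut. Since $\varepsilon$ is fixed, the lower bound follows. ∎

### A.5 The leading constant

*Proof of Theorem 4.* Take $V$ so small that $\gamma=|N(x)|$ is bounded away from zero on it. All estimates are uniform in $x\in V$, and we drop $x$ from the notation. Put $\nu=N/\gamma$ and $\Phi(w)=e^{X_w}x$. We describe a step by $w=hu$, so that it is admissible when $|w|\le h$. Negating $w$ reverses the step.

**Two expansions.** By Frobenius' theorem, $\Phi$ is a local chart of the integral manifold through $x$. For small $z,w$ there is thus a unique small step $R(z,w)$ from $\Phi(z)$ to $\Phi(w)$, and it is smooth in $(x,z,w)$. The second-order composition formula for flows gives
$$R(z,w)=w-z-\tfrac12b(z,w)+O\big(|z||w|(|z|+|w|)\big).$$
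The remainder has this form because $R(0,w)=w$ and $R(z,0)=-z$ exactly.

Define the quadratic map $\beta$ by $\langle z,\beta(w)\rangle=\langle w,b(z,w)\rangle$, and put $E(w)=2w+\beta(w)$. For $|z|,|w|=O(\rho)$ we obtain
$$|R(z,w)|^2-|w|^2=|z|^2-\langle z,E(w)\rangle+O(|z|^2\rho+|z|\rho^3).\tag{11}$$
Taylor expansion of $g$ along the flow of $X_w$, with the definition of $Q$, gives
$$g(\Phi(w))=-d+\tfrac12\langle N,E(w)\rangle+\tfrac12Q(w)+O(\rho^3).\tag{12}$$

By (1) we may assume that $d=O(h)$. Then there is $s>0$ with $\gamma s=d+O(d^2)$ such that $y=\Phi(s\nu)$ lies on $\partial\mathcal A\subseteq\mathcal S$.

**(a)** Let $a=\Phi(w)$ be safe, with $|w|\le h$. Combining (11) and (12) with $\rho=h$ gives
$$\frac\gamma s\big(|R(s\nu,w)|^2-|w|^2\big)=-d-2g(a)+Q(w)+O(dh+h^3).$$
By (12), $|\langle N,w\rangle|\le d+g(a)+O(h^2)$. Splitting $w$ into its components along and perpendicular to $\nu$ yields
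$$Q(w)\le\Gamma h^2+O\big(h(d+g(a))+h^3\big).$$
Hence
$$\frac\gamma s\big(|R(s\nu,w)|^2-|w|^2\big)\le-(1-O(h))\big(d+2g(a)\big)+\Gamma h^2+O(h^3).$$
Since $g(a)\ge0$, the right side is nonpositive when $d\ge\Gamma h^2+Ch^3$ and $C$ is large.

Now replace every visit to $x$ by $y$. Steps between $x$ and safe points get no longer, and steps from $x$ to itself can be given zero control. Replacement proves (a).

**(b)** Let $M$ be a large constant, and put
$$\rho=\min\{h-Mh^2,\ (d/M)^{1/3}\}.$$
Take $C\ge2M(1+\sup_V\Gamma)$. We claim that
$$M\rho^3\le d\le\Gamma\rho^2-M\rho^3.\tag{13}$$
The first inequality is immediate. For the second, the hypothesis and $d>0$ give $\Gamma>Ch$. If $M\rho^3=d$, then $\Gamma\rho^2\ge2M\rho^3=d+M\rho^3$. If $\rho=h-Mh^2$, then $\Gamma\rho^2-M\rho^3\ge\Gamma h^2-M(2\Gamma+1)h^3\ge d$. This proves (13).

Choose a unit vector $v\perp N$ with $Q(v)=\Gamma$. Define
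$$\gamma\sigma=\frac d2-\frac{M\rho^3}4,\qquad w_\pm=\pm\rho v-\tfrac12\rho^2\beta(v)+\sigma\nu,\qquad a_\pm=\Phi(w_\pm).$$
By (13), $0\le\gamma\sigma\le\Gamma\rho^2/2$, so the implied constants below do not depend on $M$. We have $E(w_\pm)=\pm2\rho v+2\sigma\nu+O(\rho^3)$. By (12) and (13), for large $M$,
$$g(a_\pm)=-d+\gamma\sigma+\tfrac12\Gamma\rho^2+O(\rho^3)\ge\tfrac14M\rho^3-O(\rho^3)>0.$$

Consider the two-step energy task from $a_-$ to $a_+$. The steps of $(a_-,x,a_+)$ and of $(a_-,y,a_+)$ have norm $\rho+O(\rho^2)\le h$. Both trajectories are therefore admissible, and the second is safe.

Take any trajectory for this task that costs no more than $(a_-,x,a_+)$. Its steps are $O(\rho)$, so its middle state is $\Phi(z)$ with $|z|=O(\rho)$. Adding (11) for $w_+$ and $w_-$ gives
$$2|z|^2-4\sigma\langle z,\nu\rangle+O(|z|^2\rho+|z|\rho^3)\le0.$$
Hence $|z|\le2\sigma+O(\rho^3)$, and
$$g(\Phi(z))\le-d+2\gamma\sigma+O(\rho^3)=-\tfrac12M\rho^3+O(\rho^3)<0.$$
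Every such trajectory is thus unsafe, so $(a_-,x,a_+)$ is a shortcut. Its safe waypoints are the start and goal of the task, so one demonstration suffices. ∎

*Proof of Corollary 1.* When $m=n$, the system is involutive and $N\ne0$ on $\partial\mathcal A$. Finitely many neighborhoods from Theorem 4 cover the boundary, and for small $h$ they cover the shell (1).

The function $\Gamma$ is Lipschitz near the boundary, being the maximum of a compact smooth family of functions. Thus $\mathcal A_l$ lies between two inner normal layers of thickness $\Gamma(p)h^2\pm O(h^3)$ over $p\in\partial\mathcal A$. Integration in normal coordinates gives the volume formula.

For the planar single integrator and a convex obstacle, $h=\Delta x$ and $\Gamma$ is the boundary curvature, whose integral is $2\pi$. ∎
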